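# How Far Can Gradient Moments Tighten Information Bounds for SGLD? A Kernel Entropy Perspective

Claude

*Autonomous unpublished manuscript*

## Abstract

Information-theoretic generalization bounds for stochastic gradient Langevin dynamics (SGLD) control the information leaked in each step through moments of the gradient. Dong, Gong, Chen and Li replaced the gradient variance by a log-determinant of the covariance, and suggested that higher moments would tighten the bound further. We determine by how much. If $\rho$ is the signal-to-noise ratio of a step, the best bound based on the first $s$ moments overestimates the information by a worst-case factor of order $(\rho/s)/\log(1+\rho/s)$, for all $s\ge2$ and $\rho>0$. If one nat is added to the true information, the factor is $(1+o(1))\rho/(2\lfloor s/2\rfloor\log\rho)$ for $s=\rho^{o(1)}$. In this sense the log-determinant is asymptotically optimal among bounds of order at most three, and fourth moments gain a factor of two. The hard examples come from binary codes. To show that no example is worse, we construct a kernel entropy that depends on finitely many moments and is comparable with Gaussian-channel information in every dimension. We also determine the order of the looseness of the log-determinant bound at every batch size.

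## 1 Introduction

The generalization error of a learning algorithm is controlled by the mutual information between its input and its output [Xu and Raginsky, 2017]. For SGLD, this information is at most a sum of one-step terms, each being the information that a stochastic gradient sends through a Gaussian channel. Pensia et al. [2018] bound these terms by the largest gradient norm, Wang et al. [2021] by the gradient variance, and Dong et al. [2023] by a log-determinant of the gradient covariance.

Dong et al. report that a large gap remains between their bound and their estimate of the one-step information. Their Remark 4 points to higher moments as a remedy, while noting that the $s$-th moment has $d^s$ entries in dimension $d$. This leaves open what those moments would achieve if computation were free. Known limitations of information-theoretic bounds [Haghifam et al., 2023] concern a different gap, the one between information and generalization error.

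Several lines of work relate moments to information. Alghamdi and Calmon [2021] express information measures as limits of functions of moments. Bach [2022a; 2022b] bounds divergences from below using moment matrices. Wu and Verdú [2010] and Girish et al. [2025] study scalar Gaussian channels through moment matching.

The results closest to ours concern limited independence. A $2k$-wise independent distribution of $d$ unbiased bits has at least $\sum_{i\le k}\binom di$ atoms [Rao, 1947], and its entropy is at least the logarithm of this number [Gavinsky and Pudlák, 2016]. BCH codes nearly attain this [Alon et al., 1986]. These bounds compare a noiseless distribution with one particular reference distribution. Our question requires comparing two arbitrary distributions in noise, with a multiplicative error and no dependence on the dimension.

This paper provides such a comparison. Its contributions are the following.

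- We construct a kernel information that is determined by $2k$ moments, and bound it on both sides without reference to the dimension.
- We determine the worst-case looseness of the best bound of every order $s$ up to universal constants. For $s=\rho^{o(1)}$ we also find its leading constant.
- We determine the order of the looseness of the log-determinant bound at every batch size, and show that moments of order $s$ reduce it by at most a factor $O(s)$.

The codes in our examples are classical. The main new step is the proof that they are extremal.

## 2 Preliminaries

Logarithms are natural, $\|\cdot\|$ is the Euclidean or Frobenius norm, and $c,C$ denote positive universal constants. We write $X'$ for an independent copy of $X$, $\mathbb E'$ for expectation over $X'$, and $V^j=(V_1,\dots,V_j)$. For a positive semidefinite $\Sigma$, the matrix $\Sigma\wedge\tau$ is obtained by capping its eigenvalues at $\tau$. Throughout,
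$$h(r)=\frac{r}{\log(1+r)}.$$
This function is increasing and at least $1$ on $(0,\infty)$.

### 2.1 Problem Setting

Given a sample $S=(Z_1,\dots,Z_n)$, SGLD iterates
$$W_t=W_{t-1}-\eta\,g(W_{t-1},B_t)+\xi_t,\qquad \xi_t\sim N(0,\sigma^2I_d),$$
where $g$ is the average gradient on the batch $B_t$. Suppose that squared gradient norms are at most $L$, and put $\rho=\eta^2L/\sigma^2$.

Let $\mathcal P$ be the set of distributions on the closed unit ball of $\mathbb R^d$, with $d$ arbitrary. For $X\sim P\in\mathcal P$ and an independent standard Gaussian vector $N$, define
$$J_\rho(P)=I(X;\sqrt\rho X+N),\qquad \theta_\rho(P)=\tfrac12\log\det\big(I_d+\rho\operatorname{Cov}X\big).$$
If $P_w$ is the law of $g(w,B_t)/\sqrt L$ given $W_{t-1}=w$, then
$$I(W_t;B_t\mid W_{t-1})=\mathbb E\,J_\rho(P_{W_{t-1}}).$$
The Shannon-information bound in Theorem 2 of Dong et al. follows by applying $J_\rho\le\theta_\rho$ to each $P_w$, using concavity of the log-determinant, and summing over $t$. We consider every possible replacement for $\theta_\rho$.

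**Definition 1.** Write $P\sim_sQ$ if $P,Q\in\mathcal P$ have the same dimension and the same mixed moments of order at most $s$. A *bound of order $s$* is a functional $U\ge J_\rho$ on $\mathcal P$ with $U(P)=U(Q)$ whenever $P\sim_sQ$. The smallest one is
$$U_s(P)=\sup_{Q\sim_sP}J_\rho(Q).$$
Its *looseness* is measured by
$$\Gamma_s(\rho)=\sup_{P:\,J_\rho(P)>0}\frac{U_s(P)}{J_\rho(P)},\qquad \Gamma_s^+(\rho)=\sup_P\frac{U_s(P)}{1+J_\rho(P)}.$$

Our upper bounds on looseness apply to moments conditional on $W_{t-1}$. Our lower bounds apply to conditional and unconditional moments alike. Indeed, the loss $-\sqrt L\langle w,z\rangle$, with one fresh example $z\sim P$ per step, gives one-step information $J_\rho(P)$ and a gradient law that does not depend on $w$.

### 2.2 Information Inequalities

A *channel* is a family of positive densities $K_x$ with respect to a common measure. Repeated outputs are always conditionally independent given the input. We use freely that $J_\rho$ is nondecreasing in $\rho$.

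**Lemma 1** [Haussler and Opper, 1997]. *If $X\sim P$ and $V\sim K_X$, then*
$$-\mathbb E\log\mathbb E'\!\int\!\sqrt{K_XK_{X'}}\;\le\;I(X;V)\;\le\;-\mathbb E\log\mathbb E'e^{-\mathrm{KL}(K_X\|K_{X'})}.$$
*Consequently, if $\mathrm{KL}(K_x\|K_{x'})\le\beta\|x-x'\|^2$ for all $x,x'$, then $I(X;V^j)\le J_{8j\beta}(P)$.*

For any side information $V$ such that $(X,V)$ is independent of $N$, the chain rule and the maximum-entropy property of Gaussians give
$$J_\rho(P)\le I(X;V)+\tfrac12\mathbb E\log\det\big(I_d+\rho\operatorname{Cov}(X\mid V)\big).\tag{1}$$

For a positive semidefinite matrix $G$ of trace one, let $\mathcal S(G)=-\operatorname{tr}G\log G$. When $G$ is the second-moment matrix of a unit feature vector, this is the operator entropy from which Dong et al. start. We use its concavity and two further published facts.

- **(F1)** If $p,q$ are laws on a Euclidean unit sphere with second-moment matrices $G_p,G_q$, then $\operatorname{tr}G_p(\log G_p-\log G_q)\le\mathrm{KL}(p\|q)$ [Bach, 2022a, Proposition 4(d)].
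- **(F2)** On a tensor product of two spaces, $G\mapsto\mathcal S(G)-\mathcal S(\operatorname{tr}_2G)$ is concave, where $\operatorname{tr}_2$ is the partial trace over the second factor [Lieb and Ruskai, 1973].

## 3 Kernel Information: A Measure Determined by Moments

Suppose that the density of a channel is quadratic in its input. Then the posterior covariance after $k-1$ outputs depends only on $2k$ moments of the prior. Conditioning of this kind is familiar from correlation rounding [Barak et al., 2011] and from de Finetti theorems [Brandão and Harrow, 2013]. It gives a first comparison.

**Proposition 1.** *If $k\ge1$ and $P\sim_{2k}Q$, then for every $u>0$,*
$$J_u(Q)\le2\pi\left(3+\frac uk\right)J_{12k}(P).$$

This estimate misses a logarithm. Each output of the channel in its proof carries $O(1)$ nats, whereas the entropy of an $m\times m$ second-moment matrix can be as large as $\log m$. The next definition uses this extra room.

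Fix $\varepsilon\in(0,1/2]$ and an integer $m$ with $m\varepsilon^2>100$. A *label* $\lambda$ is either an $m\times d$ matrix $\Pi$ or a symbol $\bot$. Let $\nu$ be the law of a matrix with independent $N(0,1/m)$ entries, plus a unit mass at $\bot$. Define vectors in $\mathbb R^{m+1}$ by
$$\phi_\Pi(x)=(\sqrt\varepsilon,\ \Pi x),\qquad \phi_\bot(x)=\Big(\sqrt{1+\varepsilon-\|x\|^2},\ 0\Big).$$
Then $\int\|\phi_\lambda(x)\|^2\,d\nu=1+2\varepsilon$ on the unit ball.

**Definition 2.** On input $x$, the *projection channel* outputs $V=(\Lambda,Y)$. The label $\Lambda$ has $\nu$-density $\|\phi_\lambda(x)\|^2/(1+2\varepsilon)$, and given $\Lambda$,
$$Y\sim N\left(\frac{\phi_\Lambda(x)}{\|\phi_\Lambda(x)\|},\ \frac{\varepsilon}{4m}I_{m+1}\right).$$
For $X\sim P$ and $k$ outputs, put $\psi_j=Y_j/\|Y_j\|$ and $\Psi=\psi_1\otimes\dots\otimes\psi_k$. The *kernel information* of $P$ is
$$F_k(P)=\mathbb E\,\mathcal S\big(\mathbb E[\Psi\Psi^\top\mid\Lambda^k]\big)-\mathbb E\,\mathcal S\big(\mathbb E[\Psi\Psi^\top\mid\Lambda^k,X]\big).$$

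The kernel here is a product of $k$ cosine kernels. The random projection removes the dependence on $d$. The noise keeps $F_k$ below a Gaussian-channel information. The density of the label cancels the normalization of $\phi$, which makes the dependence on $x$ polynomial.

**Proposition 2.** *Let $X\sim P\in\mathcal P$, and put*
$$\kappa=\frac{1-\varepsilon}{1+2\varepsilon}\log\frac{m\varepsilon^2}{100},\qquad \bar v(P)=\mathbb E\operatorname{tr}\Big[\operatorname{Cov}(X\mid V^{k-1})\wedge\tfrac1m\Big].$$

1. *If $P\sim_{2k}Q$, then $F_k(P)=F_k(Q)$.*
2. $F_k(P)\le I(X;V^k)\le J_{192km/\varepsilon}(P)$.
3. $F_k(P)\ge k\kappa\,\max\big\{\varepsilon\bar v(P)/4,\ \bar v(P)-2/\sqrt m\big\}$.

Property 3 is the main estimate. Together with (1), it bounds $J_\rho$ from above in terms of $F_k$, and the factor $\kappa$ supplies the missing logarithm.

## 4 Limits of Moment Bounds for SGLD

In this section $s\ge2$, $k=\lfloor s/2\rfloor$ and $r=\rho/k$.

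### 4.1 General Stochastic Gradients

We begin with the hard example. It uses the BCH and Gilbert–Varshamov constructions of distributions with limited independence.

**Proposition 3.** *Let $d\ge2k$ be a power of two, and let $Q$ be uniform on $\{\pm d^{-1/2}\}^d$. Then $J_\rho(Q)\ge\frac\rho2(1-\rho/d)$. Moreover, some $P\sim_{2k+1}Q$ has at most*
$$M=2\min\big\{d^k,\ (ed/(2k))^{2k}\big\}$$
*atoms, and hence satisfies $J_\rho(P)\le\log M$.*

A bound of order $s$ must therefore report nearly $\rho/2$ nats on $P$ when $d\gg\rho$, although $P$ leaks only about $k\log d$. Up to a constant, this construction is the worst possible.

**Theorem 1.** *For all $s\ge2$ and $\rho>0$,*
$$c\,h(\rho/k)\le\Gamma_s(\rho)\le C\,h(\rho/k).$$

**Remark 1.** Moments determine the one-step information up to a constant factor if and only if their order is $\Omega(\rho)$. The variance bound $\frac\rho2\operatorname{tr}\operatorname{Cov}X$ is loose by a factor at least $\rho/(2\log2)$, as a uniform sign shows. Passing to the covariance thus gains a factor of order $\log\rho$. Any fixed number of further moments gains only a constant.

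The next theorem identifies that constant.

**Theorem 2.** *As $r\to\infty$, uniformly in $k$ and in $P\sim_sQ$,*
$$J_\rho(Q)\le(1+o(1))\frac{r}{2\log r}\,J_\rho(P)+\rho\,r^{-1/3}.\tag{2}$$
*For $k=1$, the left side may be replaced by $\theta_\rho(P)$. If $\rho\to\infty$ and $\log s=o(\log\rho)$, then*
$$\Gamma_s^+(\rho)=(1+o(1))\,\frac{\rho}{2\lfloor s/2\rfloor\log\rho}.$$

**Remark 2.** By the second statement, the log-determinant asymptotically attains both $\Gamma_2^+$ and $\Gamma_3^+$. For fixed $k$, the best possible use of all moments up to order $2k$ divides this looseness by $k$ and no more.

**Remark 3.** Take $Q$ as in Proposition 3, with $k=o(d)$ and $\rho=d/\log(d/k)$. Then (2) gives $J_\rho(P)\ge(1-o(1))\,k\log(d/k)$ for every $2k$-wise independent $P$ on this cube with unbiased coordinates. So the leading term of the bounds of Rao and of Gavinsky and Pudlák survives noise that dominates every single coordinate. Inequality (2) extends it to an arbitrary reference distribution $Q$.

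### 4.2 Mini-batch Gradients

Averaging brings a gradient closer to Gaussian, so the log-determinant should be more accurate for large batches. Let $P^{(b)}$ be the law of the average of $b$ independent draws from $P$. Note that $P\sim_sQ$ implies $P^{(b)}\sim_sQ^{(b)}$.

**Theorem 3.** *Let $b\ge1$, $\rho>0$ and $a=\rho/b^2$.*

1. *Every $P\in\mathcal P$ satisfies $\theta_\rho(P^{(b)})\le72\,h(a)\,J_\rho(P^{(b)})$.*
2. *For every $s\ge2$, there are $P\sim_sQ$ with $J_\rho(Q^{(b)})\ge c\,h(a/k)\,J_\rho(P^{(b)})>0$.*

**Remark 4.** At batch size $b$, the log-determinant has looseness of order $h(\rho/b^2)$. It is accurate up to a constant for all distributions exactly when $b=\Omega(\sqrt\rho)$. Since $h(a/k)\ge h(a)/k$, moments of order $s$ reduce the looseness by at most a factor $O(s)$, whatever the batch size.

The obstruction remains if one bounds $I(W_T;S)$ directly, without summing over steps.

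**Corollary 1.** *Run full-batch SGLD from $W_0=0$ on the loss $-\sqrt L\langle w,z\rangle$. For all $n,T\ge1$ and $s\ge2$, there are two data distributions under which the per-example gradients and the iterates have the same joint moments up to order $s$, while the values of $I(W_T;S)$ differ by a factor of at least $c\,h\big(T\rho/(kn^2)\big)$.*

## 5 Conclusion

We have determined how accurately gradient moments of any order can bound the information in one step of SGLD. The log-determinant of Dong et al. has the optimal order of looseness among bounds of fixed order. Removing the remaining gap in the worst case requires moments of order proportional to the signal-to-noise ratio.

These are worst-case statements about information. They do not give lower bounds on generalization error, and higher moments may help more on particular distributions. We leave open the leading constant when $s$ is a power of $\rho$, and the exact dependence on $s$ for batch sizes $b>1$.

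# Appendix

## A Proofs for Sections 2 and 3

### A.1 Proof of Lemma 1

We include the short argument for completeness. Compare the posterior given $V=y$ with the law proportional to $\sqrt{K_x(y)}\,P(dx)$. Nonnegativity of their KL divergence gives
$$I(X;V)\ge-\mathbb E\log\mathbb E'\sqrt{K_{X'}(V)/K_X(V)}.$$
Jensen's inequality over $V$ given $X$ yields the lower bound.

For the upper bound, write
$$I(X;V)=-\mathbb E\log\mathbb E'\exp\Big(\log\frac{K_{X'}(V)}{K_X(V)}\Big).$$
The map $f\mapsto\log\mathbb E'e^{f(X')}$ is convex, so Jensen's inequality moves the expectation over $V$ into the exponent.

Finally, KL divergence adds over repeated outputs, and the Gaussian channel defining $J_u$ has $\int\sqrt{K_xK_{x'}}=e^{-u\|x-x'\|^2/8}$. Hence
$$I(X;V^j)\le-\mathbb E\log\mathbb E'e^{-j\beta\|X-X'\|^2}\le J_{8j\beta}(P).\qquad\square$$

### A.2 Proof of Proposition 1

In this proof, $V$ is the output of the channel whose density with respect to the standard Gaussian measure $\gamma$ on $\mathbb R^d$ is
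$$K_x(y)=1+\tfrac12\langle y,x\rangle+\tfrac14\big(\langle y,x\rangle^2-\|x\|^2\big)=\tfrac14\big[(1+\langle y,x\rangle)^2+3-\|x\|^2\big]\ge\tfrac12.$$
Since $\|xx^\top-x'x'^\top\|\le2\|x-x'\|$ on the unit ball,
$$\int(K_x-K_{x'})^2d\gamma=\tfrac14\|x-x'\|^2+\tfrac18\|xx^\top-x'x'^\top\|^2\le\tfrac34\|x-x'\|^2.$$
Bounding KL by the $\chi^2$ divergence gives $\mathrm{KL}(K_x\|K_{x'})\le\frac32\|x-x'\|^2$.

Take any prior on the ball, with mean $\bar x$ and covariance $\Sigma$. Integrate $K_x-\mathbb EK_X$ against $\operatorname{sign}\langle y,x-\bar x\rangle$. The even terms vanish, so
$$\|K_x-\mathbb EK_X\|_{L^1(\gamma)}\ge\|x-\bar x\|/\sqrt{2\pi}.$$
Pinsker's inequality and the bound $I(X;V)\le\mathbb E\,\mathrm{KL}(K_X\|K_{\bar x})$ give
$$\frac{\operatorname{tr}\Sigma}{4\pi}\le I(X;V)\le\frac32\operatorname{tr}\Sigma.\tag{3}$$

Let $e_j=\mathbb E\operatorname{tr}\operatorname{Cov}(X\mid V^j)$. This sequence is nonincreasing, and
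$$e_j=\mathbb E\|X\|^2-\int\frac{\big\|\mathbb E[X\prod_{i\le j}K_X(y_i)]\big\|^2}{\mathbb E\prod_{i\le j}K_X(y_i)}\,d\gamma^{\otimes j}.$$
Thus $e_0,\dots,e_{k-1}$ are the same under $P$ and $Q$.

Apply (3) to the successive posteriors and use the chain rule. Under $Q$, inequality (1) with side information $V^{k-1}$ gives
$$J_u(Q)\le\frac32\sum_{j<k-1}e_j+\frac u2e_{k-1}\le\Big(\frac32+\frac u{2k}\Big)\sum_{j<k}e_j.$$
Under $P$, we have $\sum_{j<k}e_j\le4\pi I(X;V^k)\le4\pi J_{12k}(P)$ by Lemma 1. $\square$

### A.3 Proof of Proposition 2

We first compute the effect of the noise. Let $z$ be a unit vector, $Y\sim N(z,\frac{\varepsilon}{4m}I_{m+1})$ and $\psi=Y/\|Y\|$. By rotational symmetry there is a $\delta$, independent of $z$, such that
$$\mathbb E\psi\psi^\top=\mathcal D(zz^\top),\qquad \mathcal D(M)=(1-\delta)M+\frac{\delta\operatorname{tr}M}{m+1}I_{m+1}.$$
The squared distance from $z$ to the line through $Y$ is $1-\langle\psi,z\rangle^2\le\|Y-z\|^2$. Taking expectations gives
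$$0<\frac{\delta m}{m+1}\le\frac{\varepsilon(m+1)}{4m},$$
so $0<\delta\le\varepsilon$.

Put $\mathcal S_0=\mathcal S(\mathcal D(zz^\top))$, which does not depend on $z$. Given $(X,\Lambda^k)$, the $\psi_j$ are independent. Therefore
$$F_k(P)=\mathbb E\,\mathcal S(G_k)-k\mathcal S_0,\qquad G_j=\mathbb E\Big[\bigotimes_{i\le j}\psi_i\psi_i^\top\,\Big|\,\Lambda^k\Big].\tag{4}$$

**Proof of Property 1.** Consider the matrix
$$\mathbb E\bigotimes_{j\le k}\mathcal D\big(\phi_{\lambda_j}(X)\phi_{\lambda_j}(X)^\top\big).$$
Its trace, divided by $(1+2\varepsilon)^k$, is the density of $\Lambda^k$ at $\lambda^k$. By Bayes' rule, normalizing it to trace one gives $G_k$. Each factor is a polynomial of degree at most two in $X$, including when $\lambda_j=\bot$. So (4) depends only on moments of order at most $2k$. $\square$

**Proof of Property 2.** Fix the labels and let $G_X=\mathbb E[\Psi\Psi^\top\mid\Lambda^k,X]$. Averaging over $X$ given the labels,
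$$\mathcal S(G_k)-\mathbb E\,\mathcal S(G_X)=\mathbb E\operatorname{tr}G_X(\log G_X-\log G_k).$$
By (F1), it follows that $F_k(P)\le I(X;\Psi\mid\Lambda^k)\le I(X;V^k)$.

We now bound the KL divergence of the projection channel. Let $\Delta=\|x-x'\|$. Since $\mathbb E\|\Pi y\|^4\le3\|y\|^4$, the Cauchy–Schwarz inequality gives
$$\mathbb E\big(\|\Pi x\|^2-\|\Pi x'\|^2\big)^2=\mathbb E\langle\Pi(x-x'),\Pi(x+x')\rangle^2\le12\Delta^2.$$
Also $(\|x\|^2-\|x'\|^2)^2\le4\Delta^2$ and $\|\phi_\lambda\|^2\ge\varepsilon$. So the two label distributions have $\chi^2$ divergence, and hence KL divergence, at most $16\Delta^2/\varepsilon$.

For nonzero vectors $y,y'$ we have
$$\Big\|\frac y{\|y\|}-\frac{y'}{\|y'\|}\Big\|\le\frac{2\|y-y'\|}{\|y\|}.$$
The law of $Y$ given $\Lambda=\bot$ does not depend on the input. Hence the conditional KL divergence of $Y$, averaged over the label, is at most
$$\mathbb E_\Pi\left[\|\phi_\Pi(x)\|^2\cdot\frac{2m}{\varepsilon}\cdot\frac{4\|\Pi(x-x')\|^2}{\|\phi_\Pi(x)\|^2}\right]=\frac{8m}{\varepsilon}\Delta^2.$$
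The total is at most $24m\Delta^2/\varepsilon$, and Lemma 1 applies. $\square$

For Property 3 we first treat a single output.

**Lemma 2.** *Let $P\in\mathcal P$ have covariance $\Sigma$, and put $v=\operatorname{tr}(\Sigma\wedge\frac1m)$. Then*
$$F_1(P)\ge\kappa\max\{\varepsilon v/4,\ v-2/\sqrt m\}.$$

*Proof.* **Step 1: a monotone matrix function.** For positive semidefinite $M$, define
$$\mathcal F(M)=\operatorname{tr}M\,\big[\mathcal S(\mathcal D(M)/\operatorname{tr}M)-\mathcal S_0\big],\qquad\mathcal F(0)=0.$$
Let $\zeta(y)=-y\log y$ and $\delta'=\delta/(m+1)$. If $M$ has eigenvalues $\mu_1\ge\dots\ge\mu_{m+1}$, then $\mathcal F(M)=\operatorname{tr}M\sum_if(\mu_i/\operatorname{tr}M)$, where
$$f(y)=\zeta\big((1-\delta)y+\delta'\big)-y\,\zeta(1-\delta+\delta')-(1-y)\,\zeta(\delta').$$
Concavity of $\zeta$ gives $f\ge0$ on $[0,1]$. Using also $\zeta(\delta')\ge0$ and $\zeta\le1/e\le1-\delta$, it gives
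$$f(y)\ge(1-\delta)y\,\zeta'\big((1-\delta)y+\delta'\big)-\frac ye\ge(1-\delta)y\big[-\log(y+1/m)-2\big].\tag{5}$$
The function $\mathcal F$ is concave and homogeneous of degree one, hence superadditive. Being nonnegative, it is monotone in the positive semidefinite order.

By the computation in Property 1,
$$(1+2\varepsilon)F_1(P)=\int\mathcal F\big(\mathbb E\,\phi_\lambda(X)\phi_\lambda(X)^\top\big)\,d\nu.$$
In particular $F_1\ge0$, so we may assume $v>0$. Let $\bar x=\mathbb EX$ and $\Sigma'=\Sigma\wedge\frac1m$. For a Gaussian matrix $\Pi$ as in the definition of $\nu$, put
$$\Omega=\Pi\Sigma'\Pi^\top,\qquad M=\phi_\Pi(\bar x)\phi_\Pi(\bar x)^\top+\begin{pmatrix}0&0\\0&\Omega\end{pmatrix}.$$
Then $M\preceq\mathbb E_X\phi_\Pi(X)\phi_\Pi(X)^\top$, so
$$(1+2\varepsilon)F_1(P)\ge\mathbb E\,\mathcal F(M).\tag{6}$$

**Step 2: the eigenvalues after the first.** Put $A=\mathbb E\sum_{i\ge2}\mu_i$. By interlacing for a rank-one update, $\mu_{i+1}$ is at most the $i$-th eigenvalue of $\Omega$. Computing Gaussian fourth moments and using $v\le1$, we get
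$$\mathbb E\sum_{i\ge2}\mu_i^2\le\mathbb E\|\Omega\|^2=\Big(1+\frac1m\Big)\operatorname{tr}\Sigma'^2+\frac{v^2}m\le\frac{3v}m.\tag{7}$$
Since $\mu_1\le\|\phi_\Pi(\bar x)\|^2+\|\Omega\|$ and $\mathbb E\operatorname{tr}\Omega=v$,
$$A\ge v-\mathbb E\|\Omega\|\ge v-2/\sqrt m.\tag{8}$$

For a second bound, recall that $\sum_{i<j}\mu_i\mu_j$ is the sum of the $2\times2$ principal minors of $M$. These minors are nonnegative, and those containing the first coordinate sum to $\varepsilon\operatorname{tr}\Omega$. Hence
$$\operatorname{tr}M\sum_{j\ge2}\mu_j\ge\sum_{i<j}\mu_i\mu_j\ge\varepsilon\operatorname{tr}\Omega.$$
Every positive semidefinite $B$ satisfies $\mathbb E(\operatorname{tr}\Pi B\Pi^\top)^2\le3(\operatorname{tr}B)^2$. We have $\operatorname{tr}M=\varepsilon+\operatorname{tr}\Pi(\bar x\bar x^\top+\Sigma')\Pi^\top$ and $\|\bar x\|^2+v\le1$. So Cauchy–Schwarz gives $\mathbb E[\operatorname{tr}M\operatorname{tr}\Omega]\le\varepsilon v+3v\le4v$. Applying it once more,
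$$A\ge\varepsilon\,\mathbb E\frac{\operatorname{tr}\Omega}{\operatorname{tr}M}\ge\frac{\varepsilon v^2}{\mathbb E[\operatorname{tr}M\operatorname{tr}\Omega]}\ge\frac{\varepsilon v}4.\tag{9}$$

**Step 3: the logarithmic gain.** In $\mathcal F(M)$, discard the term $i=1$ and apply (5) to the others, using $\operatorname{tr}M\ge\varepsilon$. Then apply Jensen's inequality to the probability measure $A^{-1}\mathbb E\sum_{i\ge2}\mu_i(\cdot)$. This gives
$$\begin{aligned}\mathbb E\,\mathcal F(M)&\ge(1-\delta)\,\mathbb E\sum_{i\ge2}\mu_i\Big[-\log\Big(\frac{\mu_i}\varepsilon+\frac1m\Big)-2\Big]\\&\ge(1-\delta)A\Big[-\log\Big(\frac{3v}{m\varepsilon A}+\frac1m\Big)-2\Big]\\&\ge(1-\delta)A\log\frac{m\varepsilon^2}{13e^2}.\end{aligned}$$
The second line uses (7) and the third uses (9). Since $13e^2<100$ and $\delta\le\varepsilon$, inequality (6) yields $F_1(P)\ge\kappa A$. Now apply (8) and (9). $\square$

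**Proof of Property 3.** Let $V_{-j}$ denote the $k-1$ outputs other than $V_j$, and put $\omega_j=\mathbb E[\psi_j\psi_j^\top\mid\Lambda_j,V_{-j}]$. By the tower property,
$$G_j=\mathbb E\Big[\Big(\bigotimes_{i<j}\psi_i\psi_i^\top\Big)\otimes\omega_j\,\Big|\,\Lambda^k\Big].$$
The partial trace of $G_j$ over its last factor is $G_{j-1}$, with $G_0=1$. On each product matrix inside the expectation, the function in (F2) equals $\mathcal S(\omega_j)$. Therefore
$$\mathcal S(G_j)-\mathcal S(G_{j-1})\ge\mathbb E[\mathcal S(\omega_j)\mid\Lambda^k].$$

Let $P_{-j}$ be the posterior law of $X$ given $V_{-j}$. Conditionally on $V_{-j}$, the variable $V_j$ is one output of the channel with prior $P_{-j}$. Thus
$$\mathbb E[\mathcal S(\omega_j)\mid V_{-j}]=F_1(P_{-j})+\mathcal S_0.$$
Summing over $j$ and using (4) gives $F_k(P)\ge\sum_j\mathbb E\,F_1(P_{-j})$. Each $(X,V_{-j})$ has the law of $(X,V^{k-1})$, so Lemma 2 finishes the proof. $\square$

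## B Proofs for Section 4

### B.1 Proof of Proposition 3

Under $Q$, the coordinates are independent binary inputs with signal-to-noise ratio $u=\rho/d$. For a scalar standard Gaussian $N$, each carries information
$$u-\mathbb E\log\cosh(u+\sqrt uN)\ge u-\frac{u^2+u}2,$$
because $\log\cosh y\le y^2/2$. Summing over coordinates gives the first claim.

Suppose that $v_1,\dots,v_d\in\mathbb F_2^D$ and that no nonempty set of at most $2k+1$ of them sums to zero. For uniform $\omega\in\mathbb F_2^D$, put $X_i=(-1)^{\langle\omega,v_i\rangle}/\sqrt d$. Any set of at most $2k+1$ coordinates is independent and unbiased. So the law $P$ of $X$ satisfies $P\sim_{2k+1}Q$ and has at most $2^D$ atoms. We give two choices of vectors.

First, choose each $v_i$ greedily outside the sums of at most $2k$ earlier vectors. At most $\sum_{j\le2k}\binom dj\le(ed/(2k))^{2k}$ vectors are forbidden. This is therefore possible with $2^D\le2(ed/(2k))^{2k}$.

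Second, index the coordinates by $\alpha\in\mathbb F_d$ and take
$$v_\alpha=(1,\alpha,\alpha^3,\dots,\alpha^{2k-1})\in\mathbb F_2\times\mathbb F_d^k,$$
so that $2^D=2d^k$. A nonempty set $E$ of at most $2k+1$ indices with zero sum would have even size, hence size at most $2k$. Squaring is additive in $\mathbb F_d$, so $\sum_{\alpha\in E}\alpha^j=0$ for all $0\le j\le2k$. This contradicts the invertibility of the Vandermonde matrix on $E$. $\square$

### B.2 Proof of Theorems 1 and 2

**Lower bounds.** For $r<1$, use $\Gamma_s\ge1$ and $h(r)\le h(1)$. For $r\ge1$, apply Proposition 3 with $d\in[2\rho,4\rho)$. It gives $J_\rho(Q)\ge\rho/4$ and
$$0<J_\rho(P)\le\log2+2k\log(2er)\le Ck\log(1+r).$$
Hence $\Gamma_s(\rho)\ge c\,h(r)$.

For Theorem 2, take $d\in[\rho\log\rho,2\rho\log\rho)$ instead. Then $J_\rho(Q)\ge(1-o(1))\rho/2$, while
$$1+J_\rho(P)\le1+\log2+k\log d=(1+o(1))k\log\rho.$$

**Upper bounds for large $r$.** Let $P\sim_{2k}Q$. Choose
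$$m=\lfloor r/\log^3r\rfloor,\qquad\varepsilon\in\{1/2,\ 1/\log r\},\qquad u=192km/\varepsilon.$$
There is a universal $r_0$ such that for $r\ge r_0$ and both choices of $\varepsilon$,
$$\varepsilon\le\tfrac12,\qquad m\varepsilon^2>100,\qquad12k\le\rho,\qquad u\le\frac{192\rho}{\log^2r}\le\rho,$$
and
$$\log(1+\rho)\le k\log(1+r)\le\rho/m.$$
The last inequality implies $\log(1+\rho y)\le\rho\min\{y,1/m\}$ for $y\in[0,1]$.

Apply (1) under $Q$, with $k-1$ outputs of the projection channel as side information. Posterior covariances have eigenvalues in $[0,1]$, so
$$J_\rho(Q)\le I(X;V^{k-1})+\frac\rho2\,\bar v(Q).\tag{10}$$
For the first term, Property 2 and Proposition 1 give
$$I(X;V^{k-1})\le J_u(Q)\le2\pi(3+u/k)J_{12k}(P)\le\frac{Cr}{\log^2r}J_\rho(P).\tag{11}$$
For the second, Properties 1 and 2 give $F_k(Q)=F_k(P)\le J_\rho(P)$. By Property 3,
$$\frac\rho2\,\bar v(Q)\le\min\Big\{\frac{2r}{\varepsilon\kappa}J_\rho(P),\ \ \frac{r}{2\kappa}J_\rho(P)+\frac\rho{\sqrt m}\Big\}.\tag{12}$$

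With $\varepsilon=1/2$, we have $\kappa\ge c\log r$ after enlarging $r_0$. Then (10), (11) and the first bound in (12) give $J_\rho(Q)\le Ch(r)J_\rho(P)$.

With $\varepsilon=1/\log r$, we have $\kappa=\log r-O(\log\log r)$, and $m^{-1/2}\le r^{-1/3}$ for large $r$. The second bound in (12) then gives (2). If $k=1$ there is no side information, so the right side of (1) is $\theta_\rho(Q)=\theta_\rho(P)$. The argument therefore bounds this quantity as well.

If $\log s=o(\log\rho)$, then $\log r\sim\log\rho$ and $\rho r^{-1/3}=o(r/\log r)$. Thus (2) gives the upper bound on $\Gamma_s^+$.

**Upper bound for $r<r_0$.** If $\rho\ge12$, apply Proposition 1 with $k'=\min\{k,\lfloor\rho/12\rfloor\}$ in place of $k$. Since $12k'\le\rho$ and $\rho/k'\le\max\{r_0,24\}$, this gives $J_\rho(Q)\le CJ_\rho(P)$.

If $\rho<12$, use part 1 of Theorem 3 with $b=1$, which is proved independently below. It gives $J_\rho(Q)\le\theta_\rho(P)\le72h(12)J_\rho(P)$. As $h\ge1$, the proof is complete. $\square$

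### B.3 Proof of Theorem 3

**Lemma 3.** *Let $X$ lie in the unit ball and have covariance $\Sigma$. Let $\tilde N$ be independent of $X$, with a positive density and identity covariance. For every $a>0$,*
$$\tfrac12\log\det(I_d+a\Sigma)\le72\,h(a)\,I(X;\sqrt aX+\tilde N).$$

*Proof.* Let $f_1,f_2$ be the square roots of the output densities at distinct inputs $x,x'$, and put $A=\int f_1f_2$. Let $y$ be the output coordinate along $x-x'$. Its means $m_1,m_2$ differ by $\sqrt a\|x-x'\|$, and both its variances equal one. So $f_i$ and $(y-m_i)f_i$ are orthonormal for each $i$. Bessel's inequality gives
$$|m_2-m_1|A=\big|\langle(y-m_1)f_1,f_2\rangle-\langle f_1,(y-m_2)f_2\rangle\big|\le2\sqrt{1-A^2}.$$
This is a case of the bound of Nishiyama [2020].

Put $u=\frac1{18}\log(1+a)$. Since $\log(1+az)\ge z\log(1+a)$ for $z\in[0,1]$, we obtain
$$A\le\big(1+a\|x-x'\|^2/4\big)^{-1/2}\le e^{-u\|x-x'\|^2}.$$

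Let $\tau=\frac14e^{-9u}=1/(4\sqrt{1+a})$. Shrink $X-\mathbb EX$ along the eigenvectors of $\Sigma$ to get a centered vector $\tilde X$ with covariance $\Sigma\wedge\tau$. Then $\|\tilde X\|\le2$ and $\|\tilde X-\tilde X'\|\le\|X-X'\|$. For $z\le8u$ we have $e^z\le1+z+\frac12z^2e^{8u}$. Hence
$$\begin{aligned}\mathbb E'e^{-u\|X-X'\|^2}&\le e^{-u\|\tilde X\|^2}\,\mathbb E'e^{2u\langle\tilde X,\tilde X'\rangle}\\&\le e^{-u\|\tilde X\|^2}\big(1+2u^2e^{8u}\tau\|\tilde X\|^2\big)\le e^{-u\|\tilde X\|^2/2},\end{aligned}$$
where the last step uses $ue^{-u}\le1$. Lemma 1 now gives
$$I(X;\sqrt aX+\tilde N)\ge\frac u2\operatorname{tr}(\Sigma\wedge\tau).$$

Finally, $\log(1+a)\le a/\sqrt{1+a}=4a\tau$. So $\log(1+az)\le4a\min\{z,\tau\}$ on $[0,1]$, and
$$\tfrac12\log\det(I_d+a\Sigma)\le2a\operatorname{tr}(\Sigma\wedge\tau).$$
The claim follows because $4a/u=72h(a)$. $\square$

**Proof of part 1.** Let $X_1,\dots,X_b$ be independent with law $P$ and covariance $\Sigma$. Put
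$$N_j=N+\sqrt a\sum_{i<j}X_i,\qquad H_j=\operatorname{Cov}N_j=I_d+a(j-1)\Sigma.$$
Telescoping differential entropies gives
$$J_\rho(P^{(b)})=\sum_{j=1}^bI(X_j;\sqrt aX_j+N_j),$$
and telescoping log-determinants gives
$$\theta_\rho(P^{(b)})=\sum_{j=1}^b\tfrac12\log\det\big(I_d+aH_j^{-1/2}\Sigma H_j^{-1/2}\big).$$
Since $H_j\succeq I_d$, the vector $H_j^{-1/2}X_j$ lies in the unit ball. Apply Lemma 3 to it, with noise $H_j^{-1/2}N_j$, and sum over $j$. $\square$

**Proof of part 2.** If $a<k$, take $P=Q$ to be any law that is not a point mass. Otherwise, apply Proposition 3 at signal-to-noise ratio $a$, with $d\in[2a,4a)$. This gives $P_0\sim_sQ_0$, where $J_a(Q_0)\ge a/4$ and $P_0$ has $M\le2(2ea/k)^{2k}$ atoms.

Divide $\mathbb R^{bd}$ into $b$ blocks of size $d$. Define $P$ by placing a draw from $P_0$ in a uniformly random block, with zeros elsewhere. Define $Q$ from $Q_0$ in the same way. Then $P\sim_sQ$.

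An average of $b$ draws from $P$ is determined by a multiset of $b$ of its $bM$ atoms. Hence
$$0<J_\rho(P^{(b)})\le\log\binom{bM+b-1}{b}\le b\log(2eM)\le Cbk\log(1+a/k).$$

Under $Q$, the block indices are functions of the $b$ inputs. By the chain rule, conditioning on them cannot increase the information between the inputs and the output. Given the indices, the blocks are independent channels, and a block holding exactly one draw contributes $J_a(Q_0)$. The expected number of such blocks is $b(1-1/b)^{b-1}\ge b/e$. Thus $J_\rho(Q^{(b)})\ge ab/(4e)$. Dividing the two estimates proves the claim. $\square$

### B.4 Proof of Corollary 1

The gradient on example $i$ is $-\sqrt LZ_i$ at every $w$. Therefore
$$W_T=T\eta\sqrt L\cdot\frac1n\sum_{i=1}^nZ_i+\sum_{t=1}^T\xi_t,$$
and $I(W_T;S)=J_{T\rho}(P^{(n)})$ when the data distribution is $P$.

Choose $P\sim_sQ$ by part 2 of Theorem 3, with $b=n$ and $T\rho$ in place of $\rho$. This gives the stated ratio. All gradients and iterates are fixed linear functions of the independent vectors $Z_i$ and $\xi_t$, so their joint moments up to order $s$ agree under $P$ and $Q$. $\square$
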